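\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\gmh}{\textup{\textsf{Growing\-Markov\-Hedge}}}
\newcommand{\gsmh}{\textup{\textsf{Growing\-Sleeping\-Markov\-Hedge}}}

\title{A short proof of the sparse tracking bound\\ for a growing number of experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction with expert advice under an exp-concave loss, when experts keep
arriving during the game. Mourtada and Maillard (2017) showed that, in time linear in the
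current number of experts, one can compete with every sequence that alternates within a
small pool of them. Their proof is a chain of reductions ending with exponential weights
over all sequences of sleeping experts. We prove the same theorem, for the same algorithm
and with the same constants, directly from the update rule. The sum of all the weights
never increases, while a product of $n$ of them, one for each member of the pool,
accumulates the exponential of the regret. The inequality of arithmetic and geometric
means compares the two and gives the bound. Their other main theorem, on arbitrary
sequences of experts, is obtained by following a single weight.
\end{abstract}

\section{Introduction}

In prediction with expert advice \citep{vovk98,cbl}, a learner repeatedly merges several
forecasts into one, and is judged by its \emph{regret}, the excess of its total loss over
that of a benchmark chosen in hindsight. When new forecasters keep arriving, the natural
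benchmark is a sequence of experts that shifts from time to time. As the ensemble becomes
large, one also wants to pay for identifying a good expert only once, however often the
benchmark returns to it.

\citet{mm} achieved both goals with anytime, linear-time algorithms. Their theorem on
\emph{sparse} sequences, which take their values in a small pool, rests on most of the
machinery of their paper. Each expert is split into an awake and an asleep copy, and the
asleep copy is assigned the learner's own forecast. The algorithm is shown to coincide with
exponential weights over all sequences of such copies, under a Markov prior. The regret is
rewritten as a regret against a mixture of these sequences, and bounded by a
Kullback--Leibler divergence. This divergence is finally evaluated for a prior that mutes
the experts who have not arrived.

In this paper, we replace that chain by a comparison between a sum and a product of the
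weights stored by the algorithm. The proof needs no auxiliary prediction game, no
distribution on sequences, no relative entropy and no earlier regret bound. Its only tools
are the definition of exp-concavity and the inequality of arithmetic and geometric means.
The form of the update that makes this possible also repairs a normalization error in the
explicit recursion printed in the original paper.

\paragraph{Related work.}
Tracking the best expert was studied by \citet{hw}, whose analysis already bounds from
below the weight carried along the comparison sequence; the interpretation by priors on
sequences is due to \citet{vovk99}. Growing ensembles were considered by \citet{hs} and
\citet{shalizi}. The segment-by-segment argument of our Section~\ref{sec:one} is the usual
one for adaptive regret \citep{hs,akcv}, and we claim no novelty for it. Multiplying each
weight by the exponential of the instantaneous regret, so that the total cannot increase,
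is a device from the literature on specialists \citep{fssw,cv}.

The first efficient algorithm for sparse sequences is that of \citet{bw}; its analysis,
refined by \citet{cgls}, relates each segment to an earlier posterior. The work closest to
ours, besides \citet{mm}, is that of \citet{kaw}. To them we owe the awake and asleep
weights, and the idea of letting each member of the pool sleep whenever the benchmark does
not use it. This idea dictates the factors of our product. Their analysis goes through a
prior on sleep patterns, and was extended to several tasks by \citet{hpt}. \citet{rh}
identified their algorithm with a geometric mixture of past posteriors and obtained a
better bound with a related update, while \citet{zldw} gave a black-box reduction for
bounded losses. All of these results, except those of \citet{mm}, are stated for a fixed
set of experts. For the growing case we know of no proof other than the original one. Our
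contribution is the proof in Section~\ref{sec:product}; the algorithms and the bounds are
those of \citet{mm}.

\paragraph{Outline.}
Section~\ref{sec:overview} describes the setting and gives simple instances of the bounds.
Section~\ref{sec:prelim} records the one consequence of exp-concavity that we use.
Section~\ref{sec:one} treats arbitrary sequences. Section~\ref{sec:product}, which does
not depend on it, proves the main theorem on sparse sequences. The normalization error is
discussed in Appendix~\ref{ap:entry}.

\section{Overview of the results}
\label{sec:overview}

Forecasts lie in a convex set $\X$, outcomes in a set $\Y$, and the loss is a function
$\ell:\X\times\Y\to\mathbf R$. The experts present at round $t$ are $1,\dots,M_t$, where
$1\leq M_1\leq M_2\leq\cdots$ are not known in advance; expert $i$ enters at round
$\tau_i=\min\{t: i\leq M_t\}$. At round $t$ the learner sees the forecasts $x_{i,t}$,
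$i\leq M_t$, chooses $x_t\in\X$, and then sees the outcome $y_t$. We write
$\ell_t=\ell(x_t,y_t)$ and $\ell_{i,t}=\ell(x_{i,t},y_t)$.

\paragraph{Notations.}
Each expert has an arbitrary prior weight $\pi_i>0$, which may be chosen when it enters,
and $\Pi_t=\sum_{i\leq M_t}\pi_i$. A sequence $i^T=(i_1,\dots,i_T)$ is \emph{admissible}
if $i_t\leq M_t$ for all $t$, and the regret against it is
\[
  R(i^T)=\sum_{t=1}^T(\ell_t-\ell_{i_t,t}).
\]
Its \emph{shifts} $\sigma_1<\dots<\sigma_k$ are the rounds $t\geq2$ with
$i_t\neq i_{t-1}$; we put $\sigma_0=1$ and $\sigma_{k+1}=T+1$. A shift at round $t$ is
\emph{fresh} if $i_t$ enters at round $t$, and \emph{incumbent} otherwise.

\paragraph{Loss function.}
Our only hypothesis is that of \citet{mm}.

\begin{assumption}\label{ass}
There is $\eta>0$ such that $x\mapsto e^{-\eta\ell(x,y)}$ is concave for each $y\in\Y$.
\end{assumption}

We prove the two theorems that \citet{mm} designate as their main results, for all values
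of the parameters. With $\pi_i=1$ and sharing rates equal to $1/t$, they give the following
bounds, since $\prod_{t=2}^T(1-1/t)=1/T$.

\paragraph{(a) Arbitrary sequences.}
If $i^T$ is admissible and has $k$ shifts, $k_1$ of them incumbent, then \gmh\ satisfies
(Theorem~\ref{thm:arbitrary})
\[
  \eta R(i^T)\leq (k+1)\log M_T+(k_1+1)\log T.
\]

\paragraph{(b) Sparse sequences.}
If moreover $i^T$ stays in a pool of $n\leq M_T$ experts, then \gsmh\ satisfies
(Theorem~\ref{thm:sparse})
\[
  \eta R(i^T)\leq n\log\frac{M_T}{n}+n\log(2T)+2k\log T.
\]

\section{Preliminary: measuring experts against the learner}
\label{sec:prelim}

For $i\leq M_t$, define the \emph{gain} $g_{i,t}=e^{\eta(\ell_t-\ell_{i,t})}$, so that
$e^{\eta R(i^T)}=\prod_{t=1}^T g_{i_t,t}$. Both algorithms predict with a weighted average
\begin{equation}\label{eq:predict}
  x_t=\frac{\sum_{i\leq M_t}w_{i,t}\,x_{i,t}}{\sum_{i\leq M_t}w_{i,t}},
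  \qquad w_{i,t}>0.
\end{equation}
Assumption~\ref{ass} gives $\sum_i w_{i,t}e^{-\eta\ell_{i,t}}\leq
e^{-\eta\ell_t}\sum_i w_{i,t}$, that is,
\begin{equation}\label{eq:mass}
  \sum_{i\leq M_t}g_{i,t}\,w_{i,t}\leq\sum_{i\leq M_t}w_{i,t}.
\end{equation}
Thus multiplying the weights by the gains does not increase their sum. We use nothing else
about the loss.

\section{Arbitrary sequences of experts: following one weight}
\label{sec:one}

Let $\alpha_t\in[0,1]$ for $t\geq2$, with the convention $\log(1/0)=+\infty$. Algorithm
\gmh\ predicts by \eqref{eq:predict}, where $w_{i,\tau_i}=\pi_i$ and
\begin{equation}\label{eq:gmh}
  w_{i,t+1}=(1-\alpha_{t+1})\,\Pi_t\,
  \frac{g_{i,t}w_{i,t}}{\sum_{j\leq M_t}g_{j,t}w_{j,t}}+\alpha_{t+1}\pi_i
  \qquad(i\leq M_t).
\end{equation}
This is the recursion of \citet{mm}, whose weights are $v_{i,t}=w_{i,t}/\Pi_t$. Round $t$
takes $O(M_t)$ time and space.

\begin{theorem}[{\citealp[Section~5.3]{mm}}]\label{thm:arbitrary}
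For all $T\geq1$ and all admissible $i^T$, algorithm \gmh\ satisfies
\[
  \eta R(i^T)\leq
  \sum_{j=0}^k\log\frac{\Pi_{\sigma_{j+1}-1}}{\pi_{i_{\sigma_j}}}
  +\sum_{\substack{1\leq j\leq k\\ \sigma_j\ \mathrm{incumbent}}}
     \log\frac1{\alpha_{\sigma_j}}
  +\sum_{\substack{2\leq t\leq T\\ t\notin\{\sigma_1,\dots,\sigma_k\}}}
     \log\frac1{1-\alpha_t}.
\]
\end{theorem}

\begin{proof}
Summing \eqref{eq:gmh} and adding the entering weights shows that
$\sum_{i\leq M_t}w_{i,t}=\Pi_t$ for all $t$. Hence $\sum_j g_{j,t}w_{j,t}\leq\Pi_t$ by
\eqref{eq:mass}, and so $w_{i,t+1}\geq(1-\alpha_{t+1})g_{i,t}w_{i,t}$. On the segment from
$a=\sigma_j$ to $b=\sigma_{j+1}-1$, where the sequence uses the expert $i=i_a$, this yields
\[
  \Pi_b\;\geq\; g_{i,b}\,w_{i,b}\;\geq\;
  w_{i,a}\prod_{t=a}^b g_{i,t}\prod_{t=a+1}^b(1-\alpha_t).
\]
Here $w_{i,a}=\pi_i$ if $a=1$ or $a$ is a fresh shift, and $w_{i,a}\geq\alpha_a\pi_i$
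otherwise. Take logarithms and sum over $j=0,\dots,k$.
\end{proof}

\section{Sparse sequences of experts: following a product of weights}
\label{sec:product}

\subsection{The algorithm without normalization}
\label{sub:alg}

Each expert now has an \emph{awake} weight $w_{i,t}$, used for prediction, and an
\emph{asleep} weight $s_{i,t}$. After each round the awake weight is multiplied by the
gain, and the two weights exchange a fraction of their mass. Round $t$ of
Algorithm~\ref{alg} takes $O(M_t)$ time and space.

\begin{algorithm}[ht]
\caption{\gsmh}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $\eta$, prior weights $\pi_i>0$, rates
  $\alpha_t,\beta_t\in(0,1)$ for $t\geq2$.
\FOR{$t=1,2,\dots$}
\STATE Give each entering expert the weights $w_{i,t}=s_{i,t}=\pi_i/2$.
\STATE Predict by \eqref{eq:predict}, observe $y_t$ and compute the gains $g_{i,t}$.
\STATE For each $i\leq M_t$, set
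\begin{equation}\label{eq:update}
\begin{aligned}
  w_{i,t+1}&=(1-\alpha_{t+1})\,g_{i,t}w_{i,t}+\beta_{t+1}\,s_{i,t},\\
  s_{i,t+1}&=\alpha_{t+1}\,g_{i,t}w_{i,t}+(1-\beta_{t+1})\,s_{i,t}.
\end{aligned}
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

This is the algorithm of \citet[Algorithm~3, with the transitions of Section~6.2]{mm} on a
different scale. There, expert $i$ starts with a mass proportional to $\pi_i$, which stays
asleep until it is split evenly at round $\tau_i$. Each round multiplies the awake weights
by $e^{-\eta\ell_{i,t}}$ and the asleep ones by $e^{-\eta\ell_t}$, divides all of them by
their sum, and applies the exchange in \eqref{eq:update} to the present experts. A factor
common to all weights passes through these steps and does not affect \eqref{eq:predict}.
We may therefore start from the masses $\pi_i$, and divide by $e^{-\eta\ell_t}$ instead of
the sum. The multipliers become $g_{i,t}$ and $1$, so expert $i$ still has mass $\pi_i$
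when it enters, and we obtain Algorithm~\ref{alg}.

\subsection{Sparse shifting regret}

\begin{theorem}[{\citealp[Section~6.2]{mm}}]\label{thm:sparse}
Let $T\geq1$, let $E\subset\{1,\dots,M_T\}$ have $n$ elements, and let $i^T$ be an
admissible sequence with values in $E$ and shifts $\sigma_1,\dots,\sigma_k$. Then
Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:sparse}
\begin{aligned}
  \eta R(i^T)\leq{}&\sum_{e\in E}\log\frac{\Pi_T/n}{\pi_e}+n\log2
  +\sum_{t=2}^T\Big[\log\frac1{1-\alpha_t}+(n-1)\log\frac1{1-\beta_t}\Big]\\
  &+\sum_{j=1}^k\Big[\log\frac1{\alpha_{\sigma_j}}+\log\frac1{\beta_{\sigma_j}}\Big].
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Put $w_{i,t}=s_{i,t}=\pi_i/2$ also for $t<\tau_i$, and consider for $1\leq t\leq T$
\[
  S_t=\sum_{i\leq M_T}(w_{i,t}+s_{i,t}),
  \qquad
  P_t=w_{i_t,t}\prod_{e\in E\setminus\{i_t\}}s_{e,t}.
\]
Initially $S_1=\Pi_T$ and $P_1=\prod_{e\in E}(\pi_e/2)$.

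\smallskip
\emph{The sum does not increase.} Let $t<T$. The weights of the experts $i>M_t$ are the
same at times $t$ and $t+1$. Adding the two lines of \eqref{eq:update} for the others and
using \eqref{eq:mass}, we get
\[
  S_{t+1}-S_t=\sum_{i\leq M_t}(g_{i,t}-1)\,w_{i,t}\leq0.
\]

\emph{The product accumulates the regret.} Let $t<T$. Keeping a single term in each line
of \eqref{eq:update} gives
\begin{equation}\label{eq:four}
\begin{aligned}
  w_{e,t+1}&\geq(1-\alpha_{t+1})\,g_{e,t}w_{e,t}, &\quad
  s_{e,t+1}&\geq\alpha_{t+1}\,g_{e,t}w_{e,t} &\quad&\text{for } e=i_t,\\
  w_{e,t+1}&\geq\beta_{t+1}\,s_{e,t}, &\quad
  s_{e,t+1}&\geq(1-\beta_{t+1})\,s_{e,t} &\quad&\text{for } e\in E\setminus\{i_t\}.
\end{aligned}
\end{equation}
The first line applies because $i_t\leq M_t$. The second also holds when $e>M_t$, since
all its weights then equal $\pi_e/2$. Bounding each factor of $P_{t+1}$ by
\eqref{eq:four}, we obtain
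\begin{equation}\label{eq:step}
  P_{t+1}\geq c_{t+1}\,g_{i_t,t}\,P_t,
  \qquad\text{where}\quad
  c_t=\begin{cases}
    (1-\alpha_t)(1-\beta_t)^{n-1}&\text{if } i_t=i_{t-1},\\
    \alpha_t\beta_t(1-\beta_t)^{n-2}&\text{if } i_t\neq i_{t-1}.
  \end{cases}
\end{equation}

\emph{The sum bounds the product.} The number $g_{i_T,T}P_T$ is the product of
$g_{i_T,T}w_{i_T,T}$ and $n-1$ asleep weights. By \eqref{eq:mass}, these $n$ factors add up
to at most $S_T\leq\Pi_T$. The inequality of arithmetic and geometric means, followed by
\eqref{eq:step}, therefore gives
\[
  \Big(\frac{\Pi_T}{n}\Big)^{n}\;\geq\; g_{i_T,T}\,P_T\;\geq\;
  e^{\eta R(i^T)}\prod_{e\in E}\frac{\pi_e}{2}\,\prod_{t=2}^T c_t.
\]
Taking logarithms proves \eqref{eq:sparse}, because
$c_t\geq\alpha_t\beta_t\cdot(1-\alpha_t)(1-\beta_t)^{n-1}$ at every shift.
\end{proof}

\begin{remark}
The original proof computes each weight exactly, as a sum over exponentially many
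histories, and then charges the regret to $n$ of these histories. Only a lower bound is
needed, and \eqref{eq:four} provides it one round at a time. The saving of $n\log n$ in
\eqref{eq:sparse}, for which \citet{kaw} and \citet{mm} use the relative entropy of a
uniform mixture, expresses here the fact that the $n$ factors share the single budget
$\Pi_T$.
\end{remark}

\begin{remark}
The proof does not require the update to be linear. It applies to any rule that makes each
new weight at least as large as each of its two terms in \eqref{eq:update}, and keeps the
total weight of the experts $i\leq M_t$ at most $\sum_{i\leq M_t}(g_{i,t}w_{i,t}+s_{i,t})$.
For example, \eqref{eq:sparse} remains true if both sums in \eqref{eq:update} are replaced
by maxima. \citet{bw} noted a similar freedom for their own algorithm.
\end{remark}

\medskip
\noindent{\bf\large Conclusion.\ }
The regret bounds for tracking a growing set of experts can be read off the weights that
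the algorithms store. Exp-concavity limits the total weight, and the update limits how
much of it is lost along a comparison sequence. For arbitrary sequences it is enough to
follow one weight, and for a pool of $n$ experts a product of $n$ weights. Since the loss
enters only through \eqref{eq:mass}, both proofs apply unchanged to $\eta$-mixable losses
\citep{vovk98}, once the average \eqref{eq:predict} is replaced by a forecast satisfying
\eqref{eq:mass} for every outcome.

\appendix

\section{The weight of an entering expert}
\label{ap:entry}

\citet[Section~6.2]{mm} define \gsmh\ through its transition probabilities, as recalled in
Section~\ref{sub:alg}, and their proof concerns this algorithm. They also display a
recursion meant to implement it. In that display the posterior weights of the
\emph{present} experts are normalized to sum to $1$, while a newcomer receives $\pi_i/2$
in each state. The normalizing factor is then not common to all the weights, so the
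recursion defines a different algorithm, for which the bound can fail.

Indeed, take the square loss on $[0,1]$, with $\eta=1/2$, and let $M_t=t$, $\pi_i=1$ and
$\alpha_t=\beta_t=1/t$. Suppose that all outcomes are $0$, that expert $1$ always predicts
$0$, and that all other experts predict $1$. Under the displayed recursion, at each round
$t\geq2$ the incumbents have total awake weight at most $1$ and the newcomer has awake
weight $1/2$. Hence $x_t\geq1/3$, and the regret against expert $1$ is at least $(T-1)/9$.
For large $T$ this exceeds the value $2\log(2T^2)$ given by \eqref{eq:sparse} with
$E=\{1\}$. Algorithm~\ref{alg} keeps incumbents and newcomers on the same scale, and
implements the intended algorithm at the stated cost.

\end{document}
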